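\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prob}{Problem}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rs}{\rho_{\mathrm{safe}}}
\newcommand{\ts}{\tau_{\mathrm{safe}}}

\title{Escape Reflexes Avoid $N$ Slower Obstacles Without Distance Measurements, from a Detection Range Polynomial in $N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Insects dodge approaching objects with brief, stereotyped turns. We show that such reflexes can protect a planar unicycle from $N$ uncooperative obstacles that move arbitrarily at no more than $1-\ep$ times its minimum speed, for any $\ep>0$. The classical strategies for this problem use exact positions, and their guarantees require a detection range at least exponential in $N$. Our law requires $(2N)^{O(1/\sqrt{\ep})}$ safety radii and measures no distance. It adds up $O(\log N)$ rescaled copies of one open-loop swerve, triggered by loom, line-of-sight rate and a rough line-of-sight angle. Minimum separation and minimum time-to-collision are guaranteed for every admissible speed command and every sufficiently gentle tracking command. The law also works with noisy position readings. For readings with a fixed relative error and for small $\ep$, we prove that every deterministic sampled controller needs range $N^{\Omega(1/\sqrt{\ep})}$, so in that setting the order of the exponent is optimal. For exact positions we prove the weaker bound $N^{\Omega(\log(1/\ep))}$.
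\end{abstract}

\section{Introduction}
Small autonomous vehicles share space with many moving agents whose intentions they do not know. Often their only exteroceptive sensor is one camera, which reports the direction of an object and the growth of its image, but not its distance. A safety guarantee for such a vehicle has to cope with the missing distance and with several threats at once.

Distance-free guarantees have mostly been sought for one obstacle. The laws in \cite{cichella,marinho18} use the line-of-sight (LOS) angle and the time-to-collision, and \cite{molloy} gives a bearing-only strategy that maximizes the miss distance. Our starting point is the formulation of Marinho \emph{et al.} \cite{marinho21}. There, a steering term computed from loom, LOS angle and LOS rate is added to an exogenous tracking command, the speed is left to the mission, and both separation and time-to-collision are to be kept above given values. Reactive laws for many moving obstacles, such as \cite{matveev}, rest on conditions on their spacing. Obstacles that are free to gather and to surround the vehicle pose a different problem.

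That problem is classical when positions are known. Chernous'ko \cite{chernousko} proved that a faster evader can avoid any number of pursuers while staying near a straight course; see \cite{abrahamsen,ibragimov} for later constructions. The method is to nest the maneuvers, each with a smaller safety distance than the last. For a fixed safety distance, the resulting detection range is at least exponential in the number $N$ of pursuers. On the square grid, Balister \emph{et al.} \cite{balister} obtained a quasi-polynomial bound for a very fast robber, and Gillott \cite{gillott} obtained polynomial bounds for a robber twice as fast as the cops. We know of no polynomial bound for an arbitrarily small speed advantage, even with exact positions and unlimited turn rate.

This paper proves such a bound with the sensors and the control structure of \cite{marinho21}. Let $1-\ep$ be the ratio of the obstacles' maximum speed to the vehicle's minimum speed.
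\begin{itemize}
\item A detection range of $(2N)^{O(1/\sqrt\ep)}$ safety radii suffices, provided the tracking command turns slowly on that scale (Theorem~\ref{thm:main}). The turn rate is bounded independently of $N$, and obstacles need not be identified from one frame to the next.
\item If positions are read with relative error $\delta$, and $\sqrt\ep$ is small compared with $\delta$, every deterministic sampled controller needs $N^{\Omega(\delta/\sqrt\ep)}$ safety radii (Theorem~\ref{thm:lower}). Thus a position sensor of fixed relative accuracy cannot improve the order of the exponent.
\item With exact positions the exponent still diverges, at least like $\log(1/\ep)$. We do not determine its order in that case. We do show that an exact omnidirectional camera can match any position-based guarantee, at the price of a constant factor in $N$ and in range, and an arbitrarily small loss in the speed ratio (Theorem~\ref{thm:ghost}).
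\end{itemize}

The idea of tolerating geometrically growing numbers of pursuers at geometrically growing distances comes from the grid game \cite{balister,gillott}. Going around a slower object on a logarithmic spiral is familiar from search theory \cite{koopman}. The new steps in the upper bound are to trigger spirals by counting images, to superpose them in the heading, and to show that the time they consume does not accumulate over the scales.

\section{Biological Inspiration}
A fruit fly travels along nearly straight segments joined by rapid turns. A turn tends to be directed away from the side on which the image expands, and its course depends little on further visual input \cite{tammero}. We borrow both features.

For an obstacle at distance $\rho$ and LOS angle $\lambda$, the loom is defined in \cite{marinho21} as
\[
l=\min\{\dot\rho/\rho,\,0\}.
\]
We combine it with the LOS rate and the vehicle's own speed $V_{\rm r}$ into the \emph{proximity cue}
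\begin{equation}\label{eq:cue}
d=\frac{V_{\rm r}}{\sqrt{l^2+\dot\lambda^2}} .
\end{equation}

\begin{rem}
The cue does not determine $\rho$, and an obstacle can change it by a large factor by maneuvering. However, a slower obstacle cannot stay at rest relative to the vehicle. For this reason the cue gives the order of magnitude of $\rho$ (Lemma~\ref{lem:sensor}), which is all that the control law needs.
\end{rem}

\section{Problem Formulation}
We identify the plane with $\mathbb C$. The position $p$ and heading $\psi$ of the vehicle satisfy
\begin{equation}\label{eq:dyn}
\dot p=V_{\rm r}e^{\ii\psi},\qquad \dot\psi=u_{\rm tr}+u_{\rm ca}.
\end{equation}
The speed $V_{\rm r}$ and the tracking command $u_{\rm tr}$ are exogenous measurable signals, and we design $u_{\rm ca}$. There are finitely many obstacles. For an obstacle at $q$ we write $z=q-p=\rho e^{\ii\lambda}$, and we call $\lambda-\psi\in(-\pi,\pi]$ its \emph{relative bearing}.

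\begin{asm}\label{asm:speed}
$0<V_{\min}\le V_{\rm r}\le V_{\max}$. Each obstacle follows a Lipschitz path with speed at most $\nu V_{\min}$, where $\nu=1-\ep$ and $0<\ep<1$.
\end{asm}

Obstacles may accelerate without bound, overlap and cooperate. The next two assumptions involve a \emph{detection range} $D$.

\begin{asm}\label{asm:sensor}
When queried, the vision system returns a left list and a right list. Each entry comes from one obstacle, and no obstacle occurs twice in a list. For a known $\kappa\ge1$:
\begin{enumerate}
\item an entry is a single number $d\in[\rho/\kappa,\kappa\rho]$;
\item obstacles in the left list have relative bearing in $[-\frac\pi4,\frac{3\pi}4]$, and those in the right list in $[-\frac{3\pi}4,\frac\pi4]$;
\item every obstacle with $\rho\le D$ and relative bearing in $[-\frac\pi2,\frac\pi2]$ occurs in at least one list.
\end{enumerate}
\end{asm}

\begin{asm}\label{asm:traffic}
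No obstacle has $\rho\le D$ at time $0$, and at no time do more than $N$ obstacles have $\rho\le D$. Moreover, $|u_{\rm tr}|\le \ep V_{\min}/(8D)$.
\end{asm}

Call $\hat z$ a \emph{$\delta$-accurate} position reading if $|\hat z-z|\le\delta|z|$.

\begin{lem}\label{lem:sensor}
Under Assumption~\ref{asm:speed}, lists as in Assumption~\ref{asm:sensor} can be formed from either of the following:
\begin{enumerate}
\item[(a)] $l$, $\lambda$ and $\dot\lambda$ for the obstacles in the forward half-plane, with $\kappa=2/\ep$ (velocities being defined at the query times);
\item[(b)] $\delta$-accurate position readings with $\delta\le1/3$, with $\kappa=3/2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Sort the forward obstacles by the sign of the relative bearing and report \eqref{eq:cue}. Let $v=(v_1,v_2)$ and $w=(w_1,w_2)$ be the velocities of vehicle and obstacle along and across the LOS, and put $\tilde w=(\min\{w_1,v_1\},w_2)$. Then $\rho\,(l,\dot\lambda)=\tilde w-v$. Since $v_1\ge0$, we have $|\tilde w|\le|w|\le\nu V_{\rm r}$. Hence $\ep V_{\rm r}\le|\tilde w-v|\le2V_{\rm r}$, that is, $\rho/2\le d\le\rho/\ep$.

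(b) The bearing error is at most $\arcsin\frac13<\frac\pi8$. Put the readings with measured relative bearing in $[0,\frac{5\pi}8]$ in the left list and those in $[-\frac{5\pi}8,0)$ in the right list, and report $d=|\hat z|$.
\end{proof}

\begin{prob}\label{prob}
Given positive $\rs$, $\ts$ and $u_{\max}$, find a range $D$, as small as possible, and a law $u_{\rm ca}$ such that, under Assumptions~\ref{asm:speed}--\ref{asm:traffic}, $|\dot\psi|\le u_{\max}$ and every obstacle always satisfies
\begin{enumerate}
\item $\rho\ge\rs$;
\item $l>-1/\ts$.
\end{enumerate}
\end{prob}

Define the \emph{safety radius}
\[
r=\max\{\rs,\ 2V_{\max}\ts,\ V_{\max}/u_{\max}\}.
\]
Since $|\dot\rho|<2V_{\max}$, both requirements follow from $\rho>r$.

\begin{rem}
Some advantage over the obstacles is necessary. A faster obstacle that can turn as quickly as the LOS reaches the vehicle by pure pursuit. The theorem in \cite{marinho21} is stated without a condition that excludes this, and we do not use it.
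\end{rem}

In Sections~\ref{sec:control}--\ref{sec:main} the independent variable is the distance travelled, $s=\int_0^tV_{\rm r}$, and a prime denotes $d/ds$. Then $p'=e^{\ii\psi}$ and $|q'|\le\nu$, whatever the speed command is.

\section{Avoidance Control}\label{sec:control}
Fix the constants
\begin{gather*}
a=\frac{50}{\ep^2},\qquad A=\frac{20\kappa^4a}{\ep},\qquad T_1=\frac{8A}{\ep},\\
T=\big\lceil T_1e^{3\pi/(2\sqrt\ep)}\big\rceil,\qquad L=\lceil 400\,T/\ep\rceil .
\end{gather*}

\subsection{One swerve}
The swerve turns away by $3\pi/4$, runs straight, and returns to the original heading along a logarithmic spiral. Let
\[
\Phi_0(x)=\begin{cases}\frac{3\pi}4,&0\le x\le T_1,\\[2pt]
\max\big\{0,\ \frac{3\pi}4-\frac{\sqrt\ep}2\ln\frac{x}{T_1}\big\},&x>T_1,\end{cases}
\]
and define the heading offset and the corresponding curve by
\[
\Phi(x)=\min\{\ep x/8,\ \Phi_0(x)\},\qquad \Gamma(x)=\int_0^xe^{\ii\Phi(y)}dy .
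\]
Then $\Phi(0)=0$, $\Phi=0$ on $[T,\infty)$, and $|\Phi'|\le\ep/8$.

\begin{lem}\label{lem:swerve}
If $a\le|\zeta|\le A$ and $\arg\zeta\in[-\frac{3\pi}4,\frac\pi4]$, then
\[
|\Gamma(x)-\zeta|\ge(1-\ep/2)\,x+3\quad\text{for all }x\ge0 .
\]
\end{lem}

\begin{proof}
Let $\Gamma_0(x)=\int_0^xe^{\ii\Phi_0}$. The offsets $\Phi$ and $\Phi_0$ differ only for $x<6\pi/\ep$, so $|\Gamma-\Gamma_0|\le38/\ep$.

For $x\le T_1$ we have $\Gamma_0(x)=xe^{3\pi\ii/4}$, whose inner product with $\zeta$ is nonpositive. The Cauchy--Schwarz inequality and $1-(1-\ep/2)^2\ge\frac34\ep^2$ give
\[
|\Gamma_0(x)-\zeta|\ge\sqrt{x^2+a^2}\ge(1-\ep/2)x+43/\ep .
\]

For $x>T_1$, use $0\le\Phi_0(y)-\Phi_0(x)\le\frac{\sqrt\ep}2\ln\frac xy$ for $0<y\le x$. Projecting on the direction $e^{\ii\Phi_0(x)}$,
\[
|\Gamma_0(x)|\ge\int_0^x\Big(1-\frac\ep8\ln^2\frac xy\Big)dy=\Big(1-\frac\ep4\Big)x .
\]
As $\ep x/4\ge2A$, we get $|\Gamma_0(x)-\zeta|\ge(1-\ep/2)x+A$, and $A\ge43/\ep$. In both cases, subtracting $38/\ep$ proves the claim.
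\end{proof}

\subsection{The bank of reflexes}
Define lengths and counts by
\[
r_k=rL^k,\quad n_0=1,\quad m_k=\lceil n_k/2\rceil,\quad n_{k+1}=n_k+m_k .
\]
Note that $n_k\ge(3/2)^k$, $n_{k+1}\le2n_k$ and $n_{k+1}\le3m_k$. Let $K$ be the least integer with $n_K>N$, and set $D=r_K$.

There are $K$ reflexes, numbered $k=0,\dots,K-1$. The vision system is queried at $s=0,r,2r,\dots$. At a query point $s_0$, reflex $k$ \emph{fires} if all of the following hold:
\begin{enumerate}
\item[(F1)] it has not fired in $[s_0-r_{k+1}/8,\ s_0)$;
\item[(F2)] no reflex $j<k$ is in a swerve begun before $s_0$;
\item[(F3)] one list has at least $m_k$ entries in $[\kappa a r_k,\ Ar_k/\kappa]$.
\end{enumerate}
If both lists qualify, the right one is used. Several reflexes may fire together. We say that the obstacles behind the entries in (F3) are \emph{counted} in that firing. They satisfy $ar_k\le\rho(s_0)\le Ar_k$.

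A firing starts a swerve that occupies $[s_0,s_0+Tr_k)$. On this interval
\[
\phi_k(s)=\pm\Phi\big((s-s_0)/r_k\big),
\]
with $+$ for the right list and $-$ for the left one. Outside its swerves $\phi_k=0$. Swerves of one reflex do not overlap, because $Tr_k<r_{k+1}/8$. The avoidance control is
\begin{equation}\label{eq:law}
u_{\rm ca}=V_{\rm r}\sum_{k=0}^{K-1}\phi_k'(s).
\end{equation}

Let $\psi_K=\psi(0)+\int u_{\rm tr}\,dt$ be the heading commanded by the tracking controller, and put $\psi_k=\psi_{k+1}+\phi_k$, so that $\psi_0=\psi$. By Assumption~\ref{asm:traffic},
\begin{equation}\label{eq:curv}
|\psi_k'|\le\sum_{j=k}^{K}\frac{\ep}{8r_j}\le\frac{\ep}{4r_k}.
\end{equation}

\section{Avoidance Regions}
As in avoidance control \cite{leitmann,marinho21}, we keep the state out of a set larger than the collision set. Define
\[
\mathcal A_k=\{\text{at least $n_k$ obstacles have }\rho\le r_k\},\quad 0\le k\le K .
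\]
Avoiding $\mathcal A_0$ means that $\rho>r$ for every obstacle. By Assumption~\ref{asm:traffic}, the state starts outside all of these closed sets and never enters $\mathcal A_K$. Let $s^*>0$ be the first $s$ at which it enters one of them, with $s^*=\infty$ if it never does.

Lemma~\ref{lem:swerve} has a speed margin of only $\ep/2$, and smaller swerves interrupt larger ones. Rule (F1) limits the fraction of the path taken by each reflex, but the sum of these limits grows with $K$. The next lemma gives a bound that does not. Let $B_k$ be the set of $s$ at which some reflex $j<k$ is in a swerve, and write $|\cdot|$ for the measure of a set.

\begin{lem}\label{l:busy}
For $0\le k\le K$ and every bounded interval $J\subset[0,s^*]$,
\begin{equation}\label{eq:busy}
|B_k\cap J|\le\frac{\ep}{50}\,r_k+\frac\ep8\,|J| .
\end{equation}
If $k<K$, $[s,s+h]\subset[0,s^*]$ and $h\le r_{k+1}$, then
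\begin{equation}\label{eq:dev}
\Big|p(s+h)-p(s)-e^{\ii\psi_{k+1}(s)}\!\int_s^{s+h}\!\!e^{\ii\phi_k}\Big|\le r_k+\frac{\ep h}2 .
\end{equation}
\end{lem}

\begin{proof}
For each $k$, \eqref{eq:busy} implies \eqref{eq:dev}. Indeed, $\psi=\psi_k$ outside $B_k$, so replacing $\psi$ by $\psi_k$ in $\int e^{\ii\psi}$ costs at most $r_k+\ep h/4$. By \eqref{eq:curv}, freezing $\psi_{k+1}$ at its initial value costs at most $\ep h/4$ more.

We prove \eqref{eq:busy} by induction. It is trivial for $k=0$, since $B_0$ is empty. Let $k\ge1$ and assume it for all $j<k$.

Call a closed interval \emph{$j$-short} if its length is at most $r_{j+1}/8$. By (F1), such an interval contains at most one firing of reflex $j$ and meets at most two of its swerves. Fix a $(k-1)$-short interval $I\subset[0,s^*]$ of positive length.

\emph{Step 1: how often one obstacle is counted.} Fix an obstacle and let $S_j=\{s:\rho(s)\le Ar_j\}$. Suppose that $j<k$ and that $s,s+h\in S_j$, $h\ge0$, lie in one $j$-short subinterval of $I$. The obstacle moves at most $\nu h$ between them. So \eqref{eq:dev}, applied at level $j$, gives
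\[
h-4Tr_j-r_j-\frac{\ep h}2\le|p(s+h)-p(s)|\le\nu h+2Ar_j .
\]
Since $2A+1\le T$, it follows that $h\le10Tr_j/\ep$. Thus, for $j\ge1$, the part of $S_j$ in a $j$-short subinterval is covered by $M=\lceil80T/\ep\rceil$ subintervals that are $(j-1)$-short.

Now $S_{j-1}\subset S_j$. Descending from $j=k-1$, we find that $S_j\cap I$ is covered by $M^{k-1-j}$ subintervals that are $j$-short. Hence the obstacle is counted in at most $M^{k-1-j}$ firings of reflex $j$ in $I$.

\emph{Step 2: the number of firings.} An obstacle counted in $I$ by some reflex $j<k$ has $\rho\le Ar_{k-1}+r_k/4\le r_k$ at the left end of $I$. That point precedes $s^*$, so there are fewer than $n_k$ such obstacles. Each firing of reflex $j$ counts at least $m_j$ of them, and $n_k\le3\cdot2^{k-1-j}m_j$. Therefore reflex $j$ fires at most $3(2M)^{k-1-j}$ times in $I$. As $L\ge4M$, the swerves begun in $I$ by reflexes $j<k$ have total length at most
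\begin{equation}\label{eq:sum}
\sum_{j<k}3(2M)^{k-1-j}\,Tr_j\le6Tr_{k-1}.
\end{equation}

\emph{Step 3.} Split $J$ into at most $1+8|J|/r_k$ intervals that are $(k-1)$-short. Swerves already under way at the left end of $J$ have total length at most $\sum_{j<k}Tr_j\le2Tr_{k-1}$. Hence
\[
|B_k\cap J|\le\frac TL\,\big(8r_k+48|J|\big),
\]
and $T/L\le\ep/400$ gives \eqref{eq:busy}.
\end{proof}

\section{Main Result}\label{sec:main}

\begin{thm}[Collision Avoidance]\label{thm:main}
Let $N\ge1$, and let Assumptions~\ref{asm:speed}--\ref{asm:traffic} hold with $D=r_K$. Under the law \eqref{eq:law}, $|\dot\psi|\le u_{\max}$, and every obstacle always satisfies $\rho>\rs$ and $l>-1/\ts$. The range obeys
\begin{equation}\label{eq:range}
D\le r\Big(\frac{3N}2\Big)^{\alpha},\quad
\alpha=\frac{12}{\sqrt\ep}+10\ln\kappa+13\ln\frac1\ep+37 .
\end{equation}
The mission is affected as follows.
\begin{enumerate}
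\item[(i)] On any stretch of path of length $h$, the heading equals the commanded heading $\psi_K$ except on a part of length at most $\ep(D+h)/8$.
\item[(ii)] If $u_{\rm tr}=0$ and there are at most $N$ obstacles in all, then $|p(s)-p(0)-se^{\ii\psi(0)}|\le\ep D$ for all $s\ge0$.
\end{enumerate}
\end{thm}

For both sensors in Lemma~\ref{lem:sensor}, $\alpha\le C/\sqrt\ep$ with an absolute constant $C$.

\begin{proof}
The bound on $\dot\psi$ follows from \eqref{eq:curv} with $k=0$. For the safety claims it suffices to show that $s^*=\infty$.

Suppose that $s^*<\infty$. Let $k$ be the largest index such that the state lies in $\mathcal A_k$ at $s^*$. Then $k<K$, and at $s^*$ the state is outside $\mathcal A_{k+1}$. Let $\mathcal N$ be a set of $n_k$ obstacles with $\rho(s^*)\le r_k$. Since $|\rho'|\le2$, we have $s^*\ge(D-r_k)/2\ge r_{k+1}/4$.

\emph{Case 1: reflex $k$ fires in $[s^*-r_{k+1}/4,\ s^*]$.} Let $s_0$ be its last firing there, and let $h=s^*-s_0$. By symmetry we may assume that the right list was used. By (F2), $\psi(s_0)=\psi_{k+1}(s_0)$. For each obstacle counted in this firing, $\zeta=e^{-\ii\psi(s_0)}z(s_0)/r_k$ satisfies the hypotheses of Lemma~\ref{lem:swerve}. That lemma and \eqref{eq:dev} give
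\[
\rho(s^*)\ge r_k\,|\Gamma(h/r_k)-\zeta|-\nu h-r_k-\frac{\ep h}2\ge2r_k .
\]
So none of the counted obstacles belongs to $\mathcal N$. Each of them also has $\rho(s^*)\le Ar_k+2h\le r_{k+1}$. Together with $\mathcal N$, they make up at least $n_k+m_k=n_{k+1}$ obstacles within distance $r_{k+1}$ at $s^*$. This is a contradiction.

\emph{Case 2: reflex $k$ does not fire in that interval.} Then on $[s^*-r_{k+1}/8,\ s^*]$ condition (F1) holds and $\phi_k=0$. Put $H=4\kappa^2a/\ep$. The window
\[
W=[s^*-2Hr_k,\ s^*-Hr_k]
\]
lies inside this last interval.

The set $B_k$ is a union of cells $[nr,(n+1)r)$ with $n$ an integer. If it contained all query points in $W$, we would have $|B_k\cap W|\ge|W|-r$, contrary to \eqref{eq:busy}. Choose a query point $s_1\in W\setminus B_k$. Then (F2) holds at $s_1$, and $\psi(s_1)=\psi_{k+1}(s_1)$.

Let $h=s^*-s_1$. By \eqref{eq:dev}, each obstacle in $\mathcal N$ satisfies
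\begin{align*}
\operatorname{Re}\big(e^{-\ii\psi(s_1)}z(s_1)\big)&\ge\Big(h-r_k-\frac{\ep h}2\Big)-\nu h-r_k\\
&=\frac{\ep h}2-2r_k\ \ge\ \kappa^2ar_k,\\
\rho(s_1)&\le r_k+2h\le5Hr_k=Ar_k/\kappa^2 .
\end{align*}
Thus at $s_1$ all of these $n_k$ obstacles are ahead of the vehicle, and each is listed with an entry in $[\kappa ar_k,Ar_k/\kappa]$. One list contains at least $m_k$ of them, so (F3) holds as well. Reflex $k$ therefore fires at $s_1$, a contradiction. Hence $s^*=\infty$.

For \eqref{eq:range}, note that $(3/2)^{K-1}\le n_{K-1}\le N$, so $L^K\le(3N/2)^{\log_{3/2}L}$. Also
\[
L\le402\cdot8000\,\kappa^4\ep^{-5}e^{3\pi/(2\sqrt\ep)},
\]
which gives $\log_{3/2}L\le\alpha$.

Claim (i) follows from \eqref{eq:busy} with $k=K$. For (ii), $\psi_K$ is constant. Suppose that an obstacle is within $Ar_{K-1}$ both at $s$ and at $s+h$. By \eqref{eq:busy},
\[
h-\frac{\ep D}{25}-\frac{\ep h}4\le\nu h+2Ar_{K-1}\le\nu h+\frac{\ep D}{200},
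\]
so $h<D/8$. Thus, for each obstacle, the whole set $S_{K-1}$ lies in one $(K-1)$-short interval. By Step~1 of Lemma~\ref{l:busy}, the obstacle is counted in at most $M^{K-1-j}$ firings of reflex $j$ during the entire motion. There are fewer than $n_K$ obstacles, so the count leading to \eqref{eq:sum} gives $|B_K|\le6Tr_{K-1}$. The deviation is at most $2|B_K|\le\ep D$.
\end{proof}

\begin{rem}
The constants are very large, and we have not tried to reduce them. The theorem describes how the problem scales and is not a tuning rule.
\end{rem}

\section{Comparison with Distance Sensors}
We now ask how much a position sensor could gain. In this section $V_{\rm r}=1$, there is no tracking command, and the turn rate is unlimited. Only $\rho\ge\rs$ is required.

A \emph{deterministic sampled controller} reads its sensor with some positive period and chooses its path over the next period as a function of all readings so far. For a given sensor, let $D^*$ be the infimum of the ranges $D$ for which such a controller is safe forever against any $N$ obstacles that start beyond $D$, for all admissible readings.

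\begin{thm}[Necessary Range]\label{thm:lower}
Let $N\ge3$ and $m=\lfloor\log_3N\rfloor$.
\begin{enumerate}
\item[(a)] With exact positions, $D^*\ge\rs N/\pi$. If $\ep\le1/1200$, then also $D^*\ge\rs(400\,\ep)^{-m}$.
\item[(b)] There is an absolute constant $c_0>0$ such that, with $\delta$-accurate positions, $0<\delta\le1/3$ and $\sqrt\ep\le c_0\delta$,
\[
D^*\ge\rs\,N^{c_0\delta/\sqrt\ep}.
\]
\end{enumerate}
\end{thm}

The proof nests teams of obstacles, as is done for the grid in \cite{gillott}. Within a team, part (a) uses parallel pursuit \cite{pshenichnyi}. Part (b) uses the reading error to postpone a choice of sign, which then yields a second-order gain as in the curvature game of Kohn and Serfaty \cite{kohn}.

\begin{proof}
If $D<\rs N/\pi$, space the obstacles equally on a circle around the vehicle of radius slightly above $D$, and shrink the circle to its center. At some time the vehicle is on the circle, and it is then closer than $\rs$ to an obstacle. This proves the first bound.

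\emph{Nested formations.} Let $\omega=e^{2\pi\ii/3}$, let $\Lambda\ge3$, and put $R_k=2D\Lambda^{1-k}$. Place $3^m$ obstacles at the relative positions
\[
\sum_{k=1}^mR_k\,\omega^{j_k},\qquad j_1,\dots,j_m\in\{0,1,2\}.
\]
All of them are beyond $D$. Any remaining obstacles stay far away.

The attack has $m$ stages. At the start of stage $k$, one group with common indices $j_1,\dots,j_{k-1}$ has kept its shape, and its center is within $R/100$ of the vehicle, where $R=R_k$. The centers $z_0,z_1,z_2$ of its three subgroups, relative to the vehicle, then satisfy $|z_j-R\omega^j|\le R/100$. Each subgroup is translated rigidly, and all other obstacles stand still. The aim of the stage is to reach
\begin{equation}\label{eq:stage}
|z_j|\le R/(100\Lambda)\quad\text{for some }j .
\end{equation}
That subgroup then begins the next stage. If all stages succeed, an obstacle comes within $D\Lambda^{-m}/50$ of the vehicle. Hence $D^*\ge\rs\Lambda^m$.

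\emph{A stage for (a).} Let $e_j$ be the initial direction of $z_j$, and let $v$ be the vehicle's velocity. Consider ideal centers that move with the unit velocities
\[
v-2\max\{\langle v,e_j\rangle,0\}\,e_j .
\]
Their relative positions are $x_je_j$, where $\dot x_j=-2\max\{\langle v,e_j\rangle,0\}$. At each time, $\langle v,e_j\rangle\ge0.49$ for some $j$. Initially $\sum x_j\le3.03R$, so some $x_j$ vanishes within time $3.1R$. Give the real centers $\nu$ times the ideal velocities. During that time they stay within $3.1\ep R$ of the ideal centers. So \eqref{eq:stage} is reached with $\Lambda=1/(400\ep)$, which proves (a).

\emph{A stage for (b).} Put
\[
w=\sqrt\ep,\quad\gamma=\frac\delta{400},\quad\Delta=\frac{48w}\gamma,\quad\Lambda=\frac{e^{1/(50\Delta)}}{800}.
\]
For $c_0$ small enough, we have $w\le1/60$, $\Delta\le1/100$, $\Lambda\ge20$ and $\log_3\Lambda\ge2c_0\delta/\sqrt\ep$. As $m\ge\frac12\log_3N$, it remains to reach \eqref{eq:stage}.

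Let $x_*=R/(200\Lambda)$ and
\[
g(X)=X\Big(\frac1{50}+\Delta\ln\frac X{x_*}\Big).
\]
On $[x_*/2,\,4R]$ this function satisfies
\[
\frac1{100}\le\frac{g(X)}X\le\frac1{25},\quad0\le g'\le\frac1{20},\quad g''=\frac\Delta X .
\]
We describe subgroup $j$ in axes rotated so that $\omega^j$ becomes $1$. In these axes write $Z=X+\ii Y$ for its center and $v=v_1+\ii v_2$ for the vehicle's velocity.

Each subgroup moves in rounds of its own. A round starts from a point $Z_0=X_0+\ii Y_0$ with
\begin{equation}\label{eq:horn}
X_0>x_*,\qquad|Y_0|\le g(X_0).
\end{equation}
This holds at the start of the stage. We describe the case $Y_0\ge0$; the other case is its mirror image. Let $b=-1-\ii/10$. For a sign $\sigma=\pm1$ that is constant during the round, set
\begin{equation}\label{eq:round}
\dot Z=\begin{cases}8wb,&v_1\ge1/2,\\(\sigma\ii w-2\ep)\,v,&v_1<1/2 .\end{cases}
\end{equation}
The squared speed $|v+\dot Z|^2$ of the subgroup is at most $1-6.4w+65w^2$ in the first case and equals $1-3\ep+4\ep^2$ in the second. Both are at most $\nu^2$, so the motion is admissible for either sign.

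Integrating \eqref{eq:round} gives
\[
Z=Z_0+\beta b+\sigma\xi+2\ii w\xi,
\]
where, with integrals taken from the start of the round,
\[
\beta=8w\int_{\{v_1\ge1/2\}}dt,\qquad \xi=\ii w\int_{\{v_1<1/2\}}v\,dt .
\]
The round ends when $\max\{\beta,|\xi|\}=\gamma X_0$. This time does not depend on $\sigma$, and rounds last at least $\gamma x_*/(8w)$. Throughout the round, $|Z-Z_0|\le3\gamma X_0$, and in particular $X>0$. The stage stops as soon as a round of some subgroup ends with $X\le x_*$. Unfinished rounds take $\sigma=1$. We check three things.

\emph{1) Range of $X$.} At every time $v_1\ge1/2$ for at least one subgroup. Whatever the signs, the sum of the three coordinates $X$ thus has derivative at most $-8w+2(w+2\ep)\le-4w$. So each of them stays below $3.03R$, and all points used below have $X\in[x_*/2,4R]$.

\emph{2) The sign can be hidden.} During a round, the sensor reports each member of the subgroup as if the center were still at $Z_0$. A member is really at $Z+o$, where its offset $o$ is zero in the last stage. In the other stages $o$ is within $R_{k+1}/10$ of $R_{k+1}\omega^{n}$ for some $n$, so the argument of $-o$ is within $6^\circ$ of $180^\circ$ or of $\pm60^\circ$. On the other hand, $|\arg Z|\le3^\circ$. Hence $|Z+o|\ge|Z|\sin51^\circ\ge X_0/2$, and the reading error is at most $3\gamma X_0\le\delta|Z+o|$.

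The readings are therefore admissible for both signs. The vehicle's path up to the end of the round is determined by the readings, so we may select $\sigma$ after $\beta$ and $\xi$ are known.

\emph{3) One sign restores $|Y|\le g(X)$.} Let $F(Z)=Y-g(X)$, so that $F(Z_0)\le0$. At the end of the round put $Z_1=Z_0+\beta b$ and write $\xi=\xi_1+\ii\xi_2$. Since $g'\le1/20$, we have $F(Z_1)\le-\beta/20$. Taylor's formula and $g''\ge\Delta/(2X_0)$ show that, for one of the two signs,
\[
F(Z_1+\sigma\xi)\le-\frac\beta{20}-\big|\xi_2-g'(X_0-\beta)\,\xi_1\big|-\frac{\Delta\,\xi_1^2}{4X_0}.
\]
One of the three subtracted terms is at least $3w\gamma X_0$:
\begin{itemize}
\item if $\beta=\gamma X_0$, the first equals $\gamma X_0/20$;
\item if $|\xi|=\gamma X_0$ and $|\xi_1|<|\xi|/2$, the second exceeds $0.8\gamma X_0$;
\item if $|\xi|=\gamma X_0$ and $|\xi_1|\ge|\xi|/2$, the third is at least $\Delta\gamma^2X_0/16=3w\gamma X_0$.
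\end{itemize}
The remaining displacement $2\ii w\xi$ changes $F$ by at most $3w\gamma X_0$. Thus $Y\le g(X)$ at the end of the round. Also $-Y\le3\gamma X_0\le X/100\le g(X)$.

So \eqref{eq:horn} holds at the start of every round. The sum of the three positive coordinates $X$ decreases at rate at least $4w$, so the stage stops in finite time. At that time one center has $|Z|\le2x_*$, which is \eqref{eq:stage}. Once all signs are selected, we have fixed admissible obstacle paths and readings on which the controller fails.
\end{proof}

\begin{cor}[Optimal Order of the Exponent]
Let $N\ge3$, $0<\delta\le1/3$ and $\sqrt\ep\le c_0\delta$. With $\delta$-accurate positions,
\[
N^{c_0\delta/\sqrt\ep}\le D^*/\rs\le N^{C/\sqrt\ep},
\]
where $C$ is an absolute constant. The same statement with $\delta=1/3$ holds for the lists of Assumption~\ref{asm:sensor} whenever $3/2\le\kappa\le2/\ep$.
\end{cor}

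\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}, with $\ts$ and $u_{\max}$ chosen so that $r=\rs$. The lower bounds follow from Theorem~\ref{thm:lower}(b). In both directions we use Lemma~\ref{lem:sensor}(b), which turns position readings into admissible lists.
\end{proof}

The corollary does not cover exact measurements. In that case the camera can be compared with a position sensor directly, provided that it tracks each obstacle in all directions and also registers contraction of the image.

\begin{thm}[Exact Measurements]\label{thm:ghost}
Let $\nu<\bar\nu<1$, and put $\eta=(\bar\nu-\nu)/\ep$ and $G=1+\lfloor\ln(2/\ep)/\ln(1+\eta)\rfloor$. Suppose that a controller with exact positions is safe against any $GN$ obstacles of speed at most $\bar\nu$ that start beyond $D$. Then there is a controller that is safe against any $N$ obstacles of speed at most $\nu$ that start beyond $2D$, and that uses only the exact signals $\lambda$, $\dot\lambda$ and $\dot\rho/\rho$ of each obstacle, observed continuously from $t=0$.
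\end{thm}

\begin{proof}
Fix an obstacle. Integrating $\dot\rho/\rho$ gives $z(t)/\rho(0)$. The number $d_0=|z(0)/\dot z(0)|$ is measured, and $\ep\le|\dot z|\le2$ gives $\ep d_0\le\rho(0)\le2d_0$. For each of the $G$ candidate distances $c=\ep d_0(1+\eta)^j$, $0\le j<G$, create a virtual obstacle at
\[
p(t)+c\,z(t)/\rho(0).
\]
Replace any candidate $c\le D$ by $2D$. Stop a virtual obstacle for good at the last time up to which its path has been $\bar\nu$-Lipschitz. The resulting $GN$ paths are admissible and can be computed causally. Feed them to the given controller.

For each real obstacle, one candidate has $\vartheta=c/\rho(0)\in(\frac1{1+\eta},1]$, and it exceeds $D$ because $\eta<1$. Its virtual obstacle is $(1-\vartheta)p+\vartheta q$. This point has speed at most $\nu+(1-\vartheta)\ep\le\bar\nu$, so it is never stopped. The controller keeps its distance $\vartheta\rho$ at least $\rs$. Hence $\rho\ge\rs$.
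\end{proof}

\section{Conclusion}
Any speed advantage lets a unicycle on a gently curving course pass $N$ uncooperative obstacles without measuring distance, from a detection range polynomial in $N$. Logarithmically many open-loop reflexes suffice. For deterministic sampled controllers and position sensors of fixed relative accuracy, their exponent has the optimal order $\ep^{-1/2}$ as the advantage $\ep$ tends to zero. For exact measurements we have only placed the exponent between constant multiples of $\log(1/\ep)$ and $\ep^{-1/2}$, and its order remains open. Occlusion between obstacles and constants of practical size also remain to be addressed.

\begin{thebibliography}{15}
\bibitem{cichella} V. Cichella, T. Marinho, D. Stipanovi\'c, N. Hovakimyan, I. Kaminer, and A. Trujillo, ``Collision avoidance based on line-of-sight angle,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2015.
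\bibitem{marinho18} T. Marinho, M. Amrouche, V. Cichella, D. Stipanovi\'c, and N. Hovakimyan, ``Guaranteed collision avoidance based on line-of-sight angle and time-to-collision,'' in \emph{Proc. American Control Conf.}, 2018.
\bibitem{molloy} T. L. Molloy, T. Perez, and B. P. Williams, ``An optimal bearing-only-information strategy for unmanned aircraft collision avoidance,'' arXiv:2004.09744, 2020.
\bibitem{marinho21} T. Marinho, M. Amrouche, D. Stipanovi\'c, V. Cichella, and N. Hovakimyan, ``Biologically inspired collision avoidance without distance information,'' arXiv:2103.12239, 2021.
\bibitem{matveev} A. S. Matveev, M. C. Hoy, and A. V. Savkin, ``Reactive kinematic navigation among moving and deforming obstacles with global proofs,'' arXiv:1403.4929, 2014.
\bibitem{chernousko} F. L. Chernous'ko, ``A problem of evasion from many pursuers,'' \emph{J. Appl. Math. Mech.}, vol. 40, 1976.
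\bibitem{abrahamsen} M. Abrahamsen, J. Holm, E. Rotenberg, and C. Wulff-Nilsen, ``Best laid plans of lions and men,'' arXiv:1703.03687, 2017.
\bibitem{ibragimov} G. I. Ibragimov and T. G. Tursunaliev, ``Evasion differential game of a faster evader from multiple pursuers,'' \emph{Vestn. Udmurt. Univ. Mat. Mekh. Komp. Nauki}, vol. 36, no. 2, pp. 255--276, 2026.
\bibitem{balister} P. Balister, B. Bollob\'as, B. Narayanan, and A. Shaw, ``Catching a fast robber on the grid,'' arXiv:1609.01002, 2016.
\bibitem{gillott} B. Gillott, ``A covering pursuit game,'' arXiv:2504.14265, 2025.
\bibitem{koopman} B. O. Koopman, \emph{Search and Screening}. Operations Evaluation Group Report 56, 1946.
\bibitem{tammero} L. F. Tammero and M. H. Dickinson, ``The influence of visual landscape on the free flight behavior of the fruit fly \emph{Drosophila melanogaster},'' \emph{J. Exp. Biol.}, vol. 205, 2002.
\bibitem{leitmann} G. Leitmann and J. Skowronski, ``Avoidance control,'' \emph{J. Optim. Theory Appl.}, vol. 23, 1977.
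\bibitem{pshenichnyi} B. N. Pshenichnyi, ``Simple pursuit by several objects,'' \emph{Cybernetics}, vol. 12, 1976.
\bibitem{kohn} R. V. Kohn and S. Serfaty, ``A deterministic-control-based approach to motion by curvature,'' \emph{Comm. Pure Appl. Math.}, vol. 59, 2006.
\end{thebibliography}

\end{document}
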